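# Decentralized Federated Averaging Without Exchanging Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quantized decentralized federated averaging with momentum (DFedAvgM), a client sends its neighbors only the increment produced by its own local training. It never sends its model and never forwards what it has received. We ask whether a network can learn a common model in this way, and at what cost. For convex losses it cannot, on any incomplete graph. For strongly convex losses it can, because a client can pass a vector on by finding a point at which its own gradient reproduces that vector. Among linear-span methods with this communication rule, we prove that the optimal number of rounds is
$$\Theta\Big(D\sqrt{\kappa}\,\Big(1+\frac{\sqrt\kappa}{K}\Big)\ln\frac1\epsilon\Big)$$
on every graph of diameter $D\ge2$, in the worst case over client weights. Here $\kappa$ is the condition number, $K$ is the number of local steps, and the accuracy $\epsilon$ is at most of order $\kappa^{-2}$. With one local step, the rule costs exactly the gain of Nesterov acceleration. Further local steps recover this gain linearly, until $K\approx\sqrt\kappa$. The matching algorithm tolerates quantization with no error floor. We also show that the memoryless DFedAvgM recursion reaches any accuracy with suitable signed, asymmetric weights, while no schedule of symmetric mixing matrices makes it converge linearly.

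## 1 Introduction

Federated averaging (FedAvg) saves communication by letting clients take several gradient steps between exchanges with a server [2]. Sun, Li and Wang [1] replaced the server by a graph and proposed two algorithms. In DFedAvgM, neighbors average their locally trained models. In quantized DFedAvgM, each client quantizes the increment made by its local training, and its neighbors add a weighted copy of that increment to their own models.

With a server, averaging models and averaging increments are the same operation. On a graph they differ, even without quantization. A model contains whatever its owner has received, so sending it also forwards information. A local increment is a combination of the sender's own gradients. Information from a distant client can affect it only by moving the points at which those gradients are evaluated.

This raises two questions. 1) *Can clients that exchange only their own increments minimize their average loss?* 2) *If so, how many more rounds do they need than clients that exchange models, and what do local steps contribute?*

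### 1.1 Our Contributions

We study *increment methods*, the linear-span methods in which every message is a linear combination of the sender's own gradients.

- **Lower bounds.** Without strong convexity, every increment method fails on a two-dimensional example. The example also refutes the convergence theorem stated for quantized DFedAvgM in [1]. With strong convexity, we prove a lower bound that exceeds the usual $D\sqrt\kappa\ln(1/\epsilon)$ by the factor $1+\sqrt\kappa/K$.

- **A matching algorithm.** We construct an increment method that attains this bound up to an absolute constant. It needs no similarity assumption on the clients. Its guarantee is unchanged under either rounding rule of [1], with an adaptive scale and $\frac12\log_2 d+\mathcal O(1)$ bits per coordinate.

- **The memoryless recursion.** If one keeps the recursion of [1] and varies only its weights, symmetric mixing matrices with arbitrary stepsizes need $\Omega(1/\epsilon)$ rounds. Signed asymmetric weights, chosen in advance, reach every accuracy on every connected graph.

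### 1.2 More Related Works

**Optimal Decentralized Optimization.** When clients may send any vector in their memory, accelerated gradient descent over a spanning tree takes $\mathcal O(D\sqrt\kappa\ln(1/\epsilon))$ rounds. Local computation cannot improve this in the worst case [3], [4]. Optimal gossip methods appear in [3], [5], and [6] gives a recent lower bound for nonuniformly convex clients. Our hard instance splits Nesterov's chain [16] between two groups of clients, as in [3], [4]. In [3], the gradient of an intermediate client is a multiple of its argument, so that client forwards vectors at no cost. We obtain the additional factor by making the intermediate clients ill-conditioned.

**Exchanging Gradients or Differences.** The closest algorithm to the one studied here is the all-for-all method of Even, Massoulié and Scaman [7], which applies a positive semidefinite matrix to the clients' gradients. Its guarantees concern personalized losses and contain a bias term. Compressed methods such as [8], [9] also transmit differences. Those differences include contributions received from neighbors, so they are not increment methods. We know of no earlier increment method that converges to the common minimizer on a general graph.

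**Techniques.** Lemma 2 is a quantitative form of Lorentz's theorem on incomplete polynomials [10]. Potential theory is used for a different oracle lower bound in [11]. Our algorithm uses the method OGM-G [12] as a subroutine. Its shared registers follow [9], [13], and repeated residual transmission appears in [14]. Absorbing gradient-difference errors into the slack of Nesterov's analysis follows [15]. Proposition 3 uses the compute-and-uncompute idea of reversible computing [17]. Missing edges are simulated by Lie brackets in [18], for agents that exchange their states.

### 1.3 Organizations

Section 2 defines the problem and the class of methods. Section 3 presents the algorithms. Section 4 states the results, Section 5 proves them, and Section 6 concludes.

### 1.4 Notation

Vectors and matrices are boldface, and $\|\cdot\|$ is the Euclidean norm. The graph $\mathcal G$ is connected and undirected, with $m$ vertices and diameter $D\ge2$. The set $\mathcal N(i)$ consists of $i$ and its neighbors. A matrix is *supported on* $\mathcal G$ if its $(i,l)$ entry vanishes whenever $l\notin\mathcal N(i)$. All references to [1] are to its April 2021 arXiv version.

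## 2 Problem Formulation and Assumptions

Given weights $p_i>0$ with $\sum_ip_i=1$, such as the data fractions in FedAvg, the clients solve
$$\min_{\mathbf x\in\mathbb R^d} f(\mathbf x):=\sum_{i=1}^m p_if_i(\mathbf x).\tag{1}$$
Gradients are exact throughout.

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.** Each $f_i$ is $\mu$-strongly convex, and $\kappa:=L/\mu>1$.

Let $\mathbf x^*$ be the minimizer and put $R:=\max_i\|\nabla f_i(\mathbf 0)\|/\mu$, so that $\|\mathbf x^*\|\le R$. The clients' models $\mathbf x(i)$ form an *$\epsilon$-solution* if $\|\mathbf x(i)-\mathbf x^*\|\le\epsilon R$ for every $i$.

**Definition 1 (Increment method).** Client $i$ holds subspaces $U_i\subseteq V_i$ of $\mathbb R^d$, both initially $\{\mathbf 0\}$. A round has two phases.

1. *(Training)* Up to $K$ times, client $i$ picks $\mathbf y\in V_i$ and adjoins $\nabla f_i(\mathbf y)$ to both $U_i$ and $V_i$.
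2. *(Communication)* Each $V_i$ is replaced by $V_i+\sum_{l\in\mathcal N(i)}U_l$.

The output of client $i$ is a vector in $V_i$.

Thus $U_i$ is what client $i$ may send, and $V_i$ is what it knows. Memory and the number of vectors per message are unrestricted. Replacing $U_l$ by $V_l$ in the second phase gives the usual linear-span model.

Let $T^*(\epsilon)$ be the least $T$ with the following property. For every choice of weights, some increment method finds an $\epsilon$-solution within $T$ rounds on all instances satisfying Assumptions 1 and 2, in every dimension.

## 3 Federated Averaging with Increments

### 3.1 The Quantized DFedAvgM Recursion

Starting from $\mathbf x^0(i)=\mathbf 0$, Algorithm 2 of [1] sets $\mathbf y^{t,-1}(i)=\mathbf y^{t,0}(i)=\mathbf x^t(i)$ and iterates
$$\mathbf y^{t,j+1}(i)=\mathbf y^{t,j}(i)-\eta\nabla f_i(\mathbf y^{t,j}(i))+\theta\big(\mathbf y^{t,j}(i)-\mathbf y^{t,j-1}(i)\big),\tag{2}$$
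$$\mathbf x^{t+1}(i)=\mathbf x^t(i)+\sum_{l\in\mathcal N(i)}w_{i,l}\,Q\big(\mathbf y^{t,K}(l)-\mathbf x^t(l)\big).\tag{3}$$
Here $\mathbf W=[w_{i,l}]$ is a mixing matrix. The operator $Q$ rounds each coordinate to an adjacent multiple of $s$, either downward or randomly without bias. When $Q$ is the identity, (2)–(3) is an increment method.

### 3.2 Relaying Through Curvature

Suppose client $i$ wants to pass on a vector $\mathbf v\in V_i$. Starting at $\mathbf 0$, it runs $\lceil12\sqrt\kappa\rceil-1$ steps of the momentum method OGM-G (Lemma 1) on
$$\varphi(\mathbf w):=f_i(\mathbf w)-\langle\nabla f_i(\mathbf 0)+\mathbf v,\mathbf w\rangle .$$
At the resulting point $\mathbf w$, it forms the message
$$C_i(\mathbf v):=Q\big(\nabla f_i(\mathbf w)-\nabla f_i(\mathbf 0)\big).\tag{4}$$
Here $Q$ is the identity, or either rounding rule with $s=\|\mathbf v\|/(8\sqrt d)$. We set $C_i(\mathbf 0)=\mathbf 0$.

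The message approximates $\mathbf v$ only to constant relative accuracy. A more accurate relay would add a logarithmic factor to the cost. We instead correct errors at every hop and transmit only the part of the signal that cannot be predicted.

Fix a breadth-first spanning tree rooted at client 1. Each client has private vectors $\mathbf u(i)$ and $\mathbf y(i)$. Each client $i\ne1$ shares a register $\mathbf a(i)$ with its parent. Each client with children shares a register $\mathbf c(i)$ with them. Define
$$\mathbf v(i):=p_i\mathbf y(i)+\sum_{l\text{ child of }i}\mathbf a(l),\qquad \mathbf x(1):=\mathbf v(1),\qquad \mathbf x(i):=\mathbf c(\mathrm{parent}(i))\quad(i\ne1).$$
The *residuals* are $\mathbf r(i):=\mathbf v(i)-\mathbf a(i)$ and $\mathbf r'(i):=\mathbf x(i)-\mathbf c(i)$, wherever these registers exist. A *sweep* performs simultaneously all the updates
$$\mathbf a(i)\leftarrow\mathbf a(i)+C_i(\mathbf r(i)),\qquad \mathbf c(i)\leftarrow\mathbf c(i)+C_i(\mathbf r'(i)).\tag{5}$$

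**Algorithm 1 (DFedRelay).**

*Parameters:* $\eta=1/(4L)$, $\alpha=1/\sqrt{8\kappa}$, $\theta=(1-\alpha)/(1+\alpha)$.

*Initialization:* all private vectors and registers with time index $t\le0$ are zero.

For $t=0,1,2,\ldots$:

1. Each client computes $\mathbf g^t(i)=\nabla f_i(\mathbf x^t(i))$ and sets
$$\mathbf u^{t+1}(i)=\mathbf y^t(i)-\eta\mathbf g^t(i),\qquad \mathbf y^{t+1}(i)=\mathbf u^{t+1}(i)+\theta\big(\mathbf u^{t+1}(i)-\mathbf u^t(i)\big).$$
2. The holders of each register $\mathbf e$ reset it, without communication, to $(2+\theta)\mathbf e^t-(1+2\theta)\mathbf e^{t-1}+\theta\mathbf e^{t-2}$.
3. The network performs $5D+6$ sweeps. The resulting registers and models receive the index $t+1$.

Only vectors of the form (4) are transmitted. When $Q$ is the identity, they lie in $U_i$ and all query points lie in $V_i$, so DFedRelay is an increment method.

## 4 Convergence Analysis

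We first show that Assumption 2 cannot be dropped.

**Proposition 1 (General convexity).** *Let $p_i=1/m$ and $d=2$. There are convex losses with 2-Lipschitz gradients of norm at most $\sqrt2$ such that, for every increment method and at all times,*
$$\|\nabla f(\mathbf x)\|\ge\frac1{4m}$$
*at every client's model and at the average model. The same holds for (2)–(3) with either rounding rule, any $\eta,\theta,K,s$, and any $\mathbf W$ supported on $\mathcal G$.*

These losses satisfy the assumptions of Theorem 3 of [1], whose bound tends to zero when $s=1/T$. That theorem therefore does not hold for the algorithm as written. The proof of Lemma 5 in [1] applies $\mathbf W$ to the models as well as to the increments, whereas (3) applies it only to the increments. The unquantized Algorithm 1 of [1] does exchange models, and Proposition 1 does not concern it.

Under strong convexity, each intermediate client causes a delay of order $\sqrt\kappa$ gradient steps.

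**Theorem 1 (Lower bound).** *Let $\mathcal S_1,\mathcal S_2$ be sets of clients at distance $\Delta\ge2$, each of total weight at least $p$. Put*
$$k:=\Big\lfloor\sqrt{p(\kappa-1)/2}\;\ln\frac1{2\kappa\epsilon}\Big\rfloor,$$
*and suppose $k\ge4+\ln\kappa$. There are quadratic losses satisfying Assumptions 1 and 2 on which every increment method needs*
$$T\ge(k-1)\max\Big\{\Delta,\ \frac{(\Delta-1)\sqrt{\kappa-1}}{6K}\Big\}$$
*rounds before $\sum_iV_i$ contains a point within $\epsilon R$ of $\mathbf x^*$.*

One instance works against all methods, even those that choose their coefficients with full knowledge of the losses. The bound also applies to the average model.

**Theorem 2 (Upper bound).** *Under Assumptions 1 and 2, for each choice of $Q$ in (4) and every outcome of the rounding, DFedRelay satisfies*
$$\max_i\|\mathbf x^n(i)-\mathbf x^*\|\le3(1-\alpha)^{n/2}R .$$
*For $0<\epsilon<1$, it finds an $\epsilon$-solution within*
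$$\Big\lceil6\sqrt\kappa\ln\frac3\epsilon\Big\rceil\Big(1+(5D+6)\Big\lceil\frac{2\lceil12\sqrt\kappa\rceil}{K}\Big\rceil\Big)$$
*rounds. With rounding, a message consists of the scale $s$ and $1+\lceil\log_2(9\sqrt d+2)\rceil$ bits per coordinate.*

Together these give our main result.

**Theorem 3 (Optimal round complexity).** *There is an absolute constant $c_0>0$ such that, for every connected graph with $D\ge2$ and all $K\ge1$, $\kappa\ge2$ and $0<\epsilon\le c_0\kappa^{-2}$,*
$$T^*(\epsilon)=\Theta\Big(D\sqrt\kappa\,\Big(1+\frac{\sqrt\kappa}K\Big)\ln\frac1\epsilon\Big),$$
*with absolute implied constants. On a ring of $m\ge6$ clients, the same holds with the weights fixed at $p_i=1/m$.*

For $K=1$ the complexity is $D\kappa\ln(1/\epsilon)$, the cost of unaccelerated gradient descent over a spanning tree. It falls in proportion to $1/K$ until $K\approx\sqrt\kappa$, where it meets the optimum for methods that exchange models. Local steps thus give increment methods a linear worst-case saving under arbitrary heterogeneity, although they give none in the usual model.

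DFedRelay stores several vectors per client. The last two results concern recursions that carry only the model from one round to the next.

**Proposition 2 (Symmetric weights).** *Let $p_i=1/m$, let $Q$ be the identity, and fix $\eta>0$, $\theta$ and $K$. In round $t$ of (2)–(3), replace $\mathbf W$ by $\gamma_t\mathbf W_t$, chosen in advance. Here $\gamma_t\in\mathbb R$, and $\mathbf W_t$ is symmetric, is supported on $\mathcal G$, and satisfies $\mathbf W_t\mathbf 1=\mathbf 1$.*

*There are $c,\epsilon_0>0$, depending only on $m,\mu,L,\eta,\theta,K$, with the following property. If $\epsilon\le\epsilon_0$ and round $T$ gives an $\epsilon$-solution on all instances satisfying Assumptions 1 and 2, then $T\ge c/\epsilon$. If every $\gamma_t=1$, no such $T$ exists.*

**Proposition 3 (Signed weights).** *Given $\mathcal G$, $(p_i)$, $\mu$, $L$ and $\epsilon>0$, there are an integer $T$ and real matrices $\mathbf A_0,\ldots,\mathbf A_{T-1}$ supported on $\mathcal G$ such that*
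$$\mathbf x^{t+1}(i)=\mathbf x^t(i)-\sum_{l\in\mathcal N(i)}(\mathbf A_t)_{i,l}\nabla f_l(\mathbf x^t(l)),\qquad \mathbf x^0(i)=\mathbf 0,\tag{6}$$
*gives an $\epsilon$-solution at time $T$ on every instance satisfying Assumptions 1 and 2, in every dimension.*

Recursion (6) is (2)–(3) with $K=1$, no rounding and time-varying weights. The clients agree on the minimizer although none of them ever sees another's model or stores a past message. Proposition 3 is an existence result, and we claim no useful bound on its $T$.

## 5 Proofs

### 5.1 Technical Lemmas

**Lemma 1** ([12, Theorem 6.1]). *Let $\varphi$ be convex and bounded below, with $L$-Lipschitz gradient. For each $N\ge1$, the fixed-coefficient method OGM-G produces iterates $\mathbf w_{j+1}\in\mathbf w_0+\operatorname{span}\{\nabla\varphi(\mathbf w_0),\ldots,\nabla\varphi(\mathbf w_j)\}$ with*
$$\|\nabla\varphi(\mathbf w_N)\|^2\le\frac{4L(\varphi(\mathbf w_0)-\inf\varphi)}{(N+1)^2}.$$

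We next construct the instance for Theorem 1. Put
$$n:=(k-1)(\Delta-1),\qquad N:=\lfloor n\sqrt{\kappa-1}/6\rfloor,\qquad w(h):=\frac{L+\mu-2h}{L-\mu}.$$
Note that $n\ge3+\ln\kappa$. Let $\mathcal T_j$ denote the Chebyshev polynomials of the first kind. Let $\omega_0$ be the uniform probability measure on the $N+1$ zeros of $\mathcal T_{N+1}(w(h))$, which lie in $(\mu,L)$. Set $\omega:=\frac12\delta_\mu+\frac12\omega_0$, where $\delta_\mu$ is the point mass at $\mu$.

We work in the Euclidean space $L^2(\omega)^k$, of dimension $k(N+2)$. A point $\mathbf x$ has $k$ *blocks* $x_1,\ldots,x_k$, each a function of $h$. Let $x_0\equiv1$ and $c:=p(L-\mu)/2$, and write $p(\mathcal S)$ for the total weight of a set $\mathcal S$. Define
$$f_i(\mathbf x):=\begin{cases}\dfrac\mu2\|\mathbf x\|^2+\dfrac{c}{2p(\mathcal S_\sigma)}\displaystyle\sum_{\substack{1\le j\le k\\ j\equiv\sigma\ (\mathrm{mod}\ 2)}}\|x_j-x_{j-1}\|^2,& i\in\mathcal S_\sigma,\ \sigma=1,2,\\[4ex] \dfrac12\displaystyle\sum_{j=1}^k\int h\,x_j(h)^2\,d\omega(h),&\text{otherwise.}\end{cases}\tag{7}$$
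In the first case the summands involve disjoint pairs of blocks, so the Hessian has spectrum in $[\mu,\mu+2c/p]=[\mu,L]$. In the second case the Hessian is multiplication by $h\in[\mu,L]$. Hence Assumptions 1 and 2 hold.

**Lemma 2.** *If a real polynomial $P$ has degree at most $N$ and is divisible by $h^n$, then $|P(\mu)|\le\frac13\|P\|_{L^2(\omega_0)}$.*

**Lemma 3.** *After $T$ rounds of an increment method on (7), block $k$ of every vector in $\sum_iV_i$ is represented by a polynomial of degree at most $KT$ that is divisible by $h^n$. If $T<(k-1)\Delta$, this block is zero.*

The remaining lemmas concern DFedRelay. Let $H\le D$ be the depth of the tree. For $1\le l\le H$, set
$$e_l:=\sum_{\mathrm{depth}(i)=H+1-l}\|\mathbf r(i)\|,\qquad e_{H+l}:=\max_{\mathrm{depth}(i)=l-1}\|\mathbf r'(i)\|,$$
where the maximum runs over clients with children. Put $E:=\sum_{l=1}^{2H}e_l$, and let $E_t$ be its value at time index $t$. A bar denotes the $p$-weighted average over clients. Define
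$$G_t:=\|\bar{\mathbf g}^t\|,\qquad M_t^2:=\sum_ip_i\|\mathbf g^t(i)-\mathbf g^{t-1}(i)\|^2,\qquad S_t^2:=\sum_ip_i\|\mathbf g^t(i)-\nabla f_i(\bar{\mathbf u}^t)\|^2 .$$
For $t<0$, the vectors $\mathbf g^t(i)$ and all these scalars are zero.

**Lemma 4.** *For all $t\ge0$, we have $\max_i\|\mathbf x^t(i)-\bar{\mathbf y}^t\|\le E_t$ and*
$$64E_t\le3E_{t-1}+3E_{t-2}+E_{t-3}+\eta(2M_{t-1}+M_{t-2}).$$

**Lemma 5.** *Let $\mathbf z^t:=\bar{\mathbf u}^t+\frac{1+\alpha}\alpha(\bar{\mathbf y}^t-\bar{\mathbf u}^t)$ and $\Phi_t:=f(\bar{\mathbf u}^t)-f(\mathbf x^*)+\frac\mu4\|\mathbf z^t-\mathbf x^*\|^2$. For all $t\ge0$,*
$$\Phi_{t+1}\le(1-\alpha)\Phi_t-\frac{G_t^2+4S_t^2}{16L}+2LE_t^2 .$$

### 5.2 Proof of Technical Lemmas

#### 5.2.1 Proof of Lemma 2

Write $P(h)=\sum_{j=0}^Nb_j\mathcal T_j(w(h))$. Discrete orthogonality gives $\|P\|_{L^2(\omega_0)}^2=b_0^2+\frac12\sum_{j\ge1}b_j^2$. By Cauchy–Schwarz,
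$$\sum_j|b_j|\le\sqrt{2N+1}\,\|P\|_{L^2(\omega_0)} .$$
For complex $z$ with $|z|=8\mu$, write $w(z)=(\zeta+\zeta^{-1})/2$ with $|\zeta|\ge1$. Then
$$\frac{(\ln|\zeta|)^2}2\le\frac{(|\zeta|-1)^2}{2|\zeta|}\le\frac{|\zeta-1|^2}{2|\zeta|}=|w(z)-1|\le\frac{18}{\kappa-1}.$$
Thus $\ln|\zeta|\le6/\sqrt{\kappa-1}$, and $|\mathcal T_j(w(z))|\le|\zeta|^N\le e^n$ for $j\le N$. Apply the maximum principle to $P(z)/z^n$ on the disk $|z|\le8\mu$. Since $8>e^2$,
$$|P(\mu)|\le8^{-n}e^n\sum_j|b_j|\le e^{-n}\sqrt{2N+1}\,\|P\|_{L^2(\omega_0)} .$$
Finally, $2N+1\le n\sqrt\kappa\le e^n\sqrt\kappa$. The factor in front of the norm is therefore at most $\kappa^{1/4}e^{-n/2}\le e^{-3/2}<1/3$. ∎

#### 5.2.2 Proof of Lemma 3

We track polynomial representatives of all blocks. A gradient evaluation raises the largest degree by at most one. Linear combinations and communication do not raise it. This gives the bound $KT$.

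Let $\ell(i):=\min\{\operatorname{dist}(i,\mathcal S_1),\Delta\}$. Put $\ell_j(i):=\ell(i)$ for odd $j$, and $\ell_j(i):=\Delta-\ell(i)$ for even $j$. Each $\ell_j$ changes by at most one across an edge. Say that $i$ *owns* $j$ if $\|x_j-x_{j-1}\|^2$ occurs in $f_i$. In that case $\ell_j(i)=0$ and $\ell_{j-1}(i)=\Delta$. Define
$$\nu_j(i):=(j-1)(\Delta-1)+\max\{\ell_j(i)-1,0\},\qquad \nu_j'(i):=(j-1)(\Delta-1)+\min\{\ell_j(i),\Delta-1\}.$$
We claim that block $j$ is always divisible by $h^{\nu_j(i)}$ on $V_i$ and by $h^{\nu'_j(i)}$ on $U_i$.

We have $\nu_j'(l)\ge\nu_j(i)$ for all $l\in\mathcal N(i)$, including $l=i$. So adjoining vectors of $U_l$ to $V_i$ preserves the claim. It remains to check that a new gradient has the divisibility claimed for $U_i$.

- If $i\notin\mathcal S_1\cup\mathcal S_2$, the gradient multiplies every block by $h$, and $\nu_j(i)+1\ge\nu_j'(i)$.
- If $i\in\mathcal S_1\cup\mathcal S_2$, then $\ell_j(i)\in\{0,\Delta\}$, so $\nu_j(i)=\nu'_j(i)$. The gradient has coefficients independent of $h$, and it couples blocks $j-1$ and $j$ only when $i$ owns $j$. For such $j\ge2$, we have $\nu_{j-1}(i)=\nu_j(i)=(j-1)(\Delta-1)$. The constant $x_0$ enters only block 1 at an owner of 1, where $\nu_1(i)=0$.

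This proves the claim. Since $\nu_k(i)\ge n$ for every $i$, block $k$ is divisible by $h^n$.

For the last assertion, put $t_j(i):=(j-1)\Delta+\ell_j(i)$. We claim that, after $t$ communication phases, block $j$ vanishes on $V_i$ whenever $t_j(i)>t$. Training preserves this, because $t_{j-1}(i)=t_j(i)$ when $i$ owns $j\ge2$, and $t_1(i)=0$ when $i$ owns 1. Communication advances it from $t$ to $t+1$, because $t_j$ changes by at most one across an edge. Finally, $t_k(i)\ge(k-1)\Delta$ for every $i$. ∎

#### 5.2.3 Proof of Lemma 4

*One relay.* The function $\varphi$ of Section 3.2 has $\nabla\varphi(\mathbf 0)=-\mathbf v$. By strong convexity, $\varphi(\mathbf 0)-\min\varphi\le\|\mathbf v\|^2/(2\mu)$. Lemma 1 gives
$$\|\nabla f_i(\mathbf w)-\nabla f_i(\mathbf 0)-\mathbf v\|^2=\|\nabla\varphi(\mathbf w)\|^2\le\frac{2\kappa\|\mathbf v\|^2}{144\kappa}\le\frac{\|\mathbf v\|^2}{64}.\tag{8}$$
Rounding adds an error of at most $s\sqrt d=\|\mathbf v\|/8$. Hence $\|C_i(\mathbf v)-\mathbf v\|\le\frac14\|\mathbf v\|$ and $\|C_i(\mathbf v)\|\le\frac54\|\mathbf v\|$.

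*Distance to the average.* Summing the definitions over the tree gives $\bar{\mathbf y}-\mathbf x(1)=\sum_{i\ne1}\mathbf r(i)$. Also, $\mathbf x(1)-\mathbf x(i)$ is the sum of $\mathbf r'$ over the proper ancestors of $i$. Thus $\|\mathbf x(i)-\bar{\mathbf y}\|\le E$.

*The sweeps.* A sweep replaces $\mathbf r(i)$ by
$$\mathbf r(i)-C_i(\mathbf r(i))+\sum_{l\text{ child of }i}C_l(\mathbf r(l)).$$
It replaces $\mathbf r'(i)$ by $\mathbf r'(i)-C_i(\mathbf r'(i))$ plus the change in $\mathbf x(i)$. At the root, this change is the sum of $C_l(\mathbf r(l))$ over its children $l$. Elsewhere it is $C_j(\mathbf r'(j))$, where $j$ is the parent of $i$. With $e_0:=0$, the new values therefore satisfy
$$e_l^+\le\tfrac14e_l+\tfrac54e_{l-1},\qquad1\le l\le2H .$$
So each sweep at least halves $\sum_l5^{-l}e_l$, a quantity between $25^{-H}E$ and $E$. The $5D+6$ sweeps multiply $E$ by at most $25^H2^{-5D-6}\le1/64$.

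*The prediction.* Step 1 implies, for each client and every integer $t$,
$$\mathbf y^t-(1+\theta)\mathbf y^{t-1}+\theta\mathbf y^{t-2}=-\eta\big[(1+\theta)\mathbf g^{t-1}-\theta\mathbf g^{t-2}\big].$$
Subtracting the same identity at $t-1$ gives
$$\mathbf y^t=(2+\theta)\mathbf y^{t-1}-(1+2\theta)\mathbf y^{t-2}+\theta\mathbf y^{t-3}+\boldsymbol\xi^t,$$
where
$$\boldsymbol\xi^t=-\eta\big[(1+\theta)(\mathbf g^{t-1}-\mathbf g^{t-2})-\theta(\mathbf g^{t-2}-\mathbf g^{t-3})\big].$$
Step 2 applies the same three coefficients to the registers. The residuals are linear in the vectors $\mathbf y(i)$ and the registers, so $E$ is a seminorm of these variables. When all registers vanish, $E=\sum_ip_i\|\mathbf y(i)\|$. Just before the sweeps that produce index $t\ge1$, we therefore have
$$E\le3E_{t-1}+3E_{t-2}+E_{t-3}+\sum_ip_i\|\boldsymbol\xi^t(i)\| .$$
The last sum is at most $\eta(2M_{t-1}+M_{t-2})$. The sweeps then give the stated inequality. For $t=0$ it holds because $E_0=0$. ∎

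#### 5.2.4 Proof of Lemma 5

Drop the index $t$ and the bars. The affine function
$$\Lambda(\mathbf w):=\sum_ip_i\big[f_i(\mathbf x(i))+\langle\mathbf g(i),\mathbf w-\mathbf x(i)\rangle\big]$$
has gradient $\mathbf g$. We use the standard inequalities for smooth convex and strongly convex functions [16, Section 2.1], together with $\|\mathbf x(i)-\mathbf y\|\le E$ and $\mathbf u^+=\mathbf y-\eta\mathbf g$. They give
$$\Lambda(\mathbf u)\le f(\mathbf u)-\frac{S^2}{2L},\qquad \Lambda(\mathbf x^*)\le f(\mathbf x^*)-\frac\mu4\|\mathbf y-\mathbf x^*\|^2+\frac\mu2E^2,\tag{9}$$
$$f(\mathbf u^+)\le\Lambda(\mathbf u^+)+\frac L2(\eta G+E)^2\le\Lambda(\mathbf y)-\frac{3\eta}4G^2+LE^2.\tag{10}$$
Let $\mathbf q:=(1-\alpha)\mathbf z+\alpha\mathbf y=\mathbf u+(\mathbf y-\mathbf u)/\alpha$. The choice of $\theta$ gives
$$\mathbf z^+=\mathbf u+(\mathbf u^+-\mathbf u)/\alpha=\mathbf q-(\eta/\alpha)\mathbf g .$$
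Using $\alpha^2=\mu\eta/2$ and convexity of the squared norm, we get
$$\frac\mu4\|\mathbf z^+-\mathbf x^*\|^2\le\frac{(1-\alpha)\mu}4\|\mathbf z-\mathbf x^*\|^2+\frac{\alpha\mu}4\|\mathbf y-\mathbf x^*\|^2-\alpha\langle\mathbf g,\mathbf q-\mathbf x^*\rangle+\frac\eta2G^2.\tag{11}$$
Since $\Lambda$ is affine,
$$\Lambda(\mathbf y)-\alpha\langle\mathbf g,\mathbf q-\mathbf x^*\rangle=(1-\alpha)\Lambda(\mathbf u)+\alpha\Lambda(\mathbf x^*).$$
Adding (10) and (11), and then applying (9), yields
$$\Phi^+\le(1-\alpha)\Phi-\frac\eta4G^2-\frac{1-\alpha}{2L}S^2+\Big(L+\frac{\alpha\mu}2\Big)E^2 .$$
The lemma follows from $\eta=1/(4L)$ and $\alpha\le1/2$. ∎

### 5.3 Proof of Proposition 1

Choose nonadjacent clients $a$ and $b$. Set
$$f_a(\mathbf x)=\ln\cosh(x_1-1),\qquad f_b(\mathbf x)=\ln\cosh(x_2-x_1),$$
and let all other losses be zero. These functions have the stated regularity.

Every neighbor of $b$ has zero loss and so sends only zero. Since $\nabla f_b(\mathbf 0)=\mathbf 0$, client $b$ stays at $\mathbf 0$ and also sends only zero. Client $a$ sends only multiples of $(1,0)$. Both rounding rules leave a zero coordinate unchanged. Hence every model has $x_2=0$ at all times.

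At such a point, $m\nabla f=(u+v,-v)$, where $u=\tanh(x_1-1)$ and $v=\tanh x_1$. This vector has norm at least
$$\max\{|v|,|u|/\sqrt2\}\ge\tanh(1/2)/\sqrt2>1/4.\qquad∎$$

### 5.4 Proof of Theorem 1

Use the losses (7). With $\rho:=p(\mathcal S_1\cup\mathcal S_2)$ and $\mu_h:=\rho\mu+(1-\rho)h$,
$$f(\mathbf x)=\frac12\int\sum_{j=1}^k\Big[\mu_hx_j(h)^2+c\big(x_j(h)-x_{j-1}(h)\big)^2\Big]d\omega(h).$$
For each $h$, the optimality conditions are $\mu_hx_j=c(x_{j-1}-2x_j+x_{j+1})$, with $x_0=1$ and $x_{k+1}:=x_k$. Define $a_h>0$ by $2\cosh a_h-2=\mu_h/c$. The solution is
$$x_j^*(h)=\frac{\cosh((k+\frac12-j)a_h)}{\cosh((k+\frac12)a_h)} .$$
The last block is positive and decreasing in $a_h$, so $0<x_k^*(h)\le\tau:=x_k^*(\mu)$. Since $a_\mu\le\sqrt{\mu/c}=\sqrt{2/(p(\kappa-1))}$, the choice of $k$ gives
$$\tau\ge e^{-ka_\mu}\ge2\kappa\epsilon .$$
Also $R=c/(\mu\,p(\mathcal S_1))\le\kappa/2$. Therefore $\epsilon R\le\tau/4$.

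Suppose that after $T$ rounds some $\mathbf x\in\sum_iV_i$ satisfies $\|\mathbf x-\mathbf x^*\|\le\epsilon R$. Let $P$ be the polynomial representing its block $k$ in Lemma 3. Then $\|P-x_k^*\|_{L^2(\omega)}\le\tau/4$. Considering the two halves of $\omega$ separately, we obtain
$$P(\mu)\ge\Big(1-\frac{\sqrt2}4\Big)\tau,\qquad \|P\|_{L^2(\omega_0)}\le\Big(1+\frac{\sqrt2}4\Big)\tau .$$
The block is nonzero, so Lemma 3 gives $T\ge(k-1)\Delta$. Moreover $P(\mu)>\frac13\|P\|_{L^2(\omega_0)}$, and $h^n$ divides $P$. Lemma 2 forces $\deg P\ge N+1$, so
$$KT\ge N+1>\frac{(k-1)(\Delta-1)\sqrt{\kappa-1}}6.\qquad∎$$

### 5.5 Proof of Theorem 2

We have $M_0\le\mu R$. For $t\ge1$, Lemma 4 gives $\|\bar{\mathbf u}^t-\mathbf x^{t-1}(i)\|\le\eta G_{t-1}+E_{t-1}$. Inserting $\nabla f_i(\bar{\mathbf u}^t)$ in the definition of $M_t$ then yields
$$M_t\le S_t+\tfrac14G_{t-1}+LE_{t-1}.\tag{12}$$
Fix any $n\ge1$. For a sequence $A=(A_t)$ vanishing at negative indices, put $|A|^2:=\sum_{t=0}^{n-1}(1-\alpha)^{-t}A_t^2$. Delaying a sequence by one step multiplies $|A|$ by at most $(1-\alpha)^{-1/2}\le2$. Lemma 4 and (12) therefore give
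$$64|E|\le26|E|+\frac2L|M|,\qquad |M|\le\mu R+|S|+\frac12|G|+2L|E| .$$
Hence $34L|E|\le2\mu R+2|S|+|G|$. Squaring and using $34^2/48>24$, we get
$$\frac{|G|^2+4|S|^2}{16L}\ge24L|E|^2-\frac{\mu^2R^2}{4L}.\tag{13}$$
Strong convexity gives $\Phi_0\le\frac12\mu R^2+\frac14\mu R^2$. Multiply the inequality of Lemma 5 by $(1-\alpha)^{-t}$, sum over $0\le t<n$, and apply (13). The result is
$$(1-\alpha)^{1-n}\Phi_n+22L|E|^2\le\Phi_0+\frac{\mu^2R^2}{4L}\le\mu R^2.\tag{14}$$
Both $\bar{\mathbf u}^n$ and $\mathbf z^n$ lie within $2\sqrt{\Phi_n/\mu}$ of $\mathbf x^*$, and so does their convex combination $\bar{\mathbf y}^n$. Inequality (14) with $n+1$ in place of $n$ gives $E_n^2\le(1-\alpha)^nR^2/22$. Since $\alpha\le1/\sqrt8$,
$$\|\mathbf x^n(i)-\mathbf x^*\|\le\Big(\frac2{\sqrt{1-\alpha}}+\frac1{\sqrt{22}}\Big)(1-\alpha)^{n/2}R\le3(1-\alpha)^{n/2}R .$$

As $2/\alpha\le6\sqrt\kappa$, it suffices to run $\lceil6\sqrt\kappa\ln(3/\epsilon)\rceil$ iterations. Step 1 takes one round. In a sweep, each client makes at most two relays, each using $\lceil12\sqrt\kappa\rceil$ gradients. This gives the round count. By (8), every coordinate to be rounded has magnitude at most $\frac98\|\mathbf v\|=9\sqrt d\,s$, which gives the bit count. ∎

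### 5.6 Proof of Theorem 3

Theorem 2 gives the upper bound. For the lower bound, let $\mathcal S_1$ and $\mathcal S_2$ be single clients at distance $D$. Give each of them weight $1/3$, and divide the remaining weight among the other clients. On a ring with equal weights and $m\ge6$, take instead two opposite arcs of $\lceil m/4\rceil$ clients. Their distance is $\lfloor m/2\rfloor-\lceil m/4\rceil+1$.

In both cases we may take $p=1/4$, and $\Delta\ge\max\{2,D/2\}$. If $\kappa\ge2$ and $\epsilon\le1/(4\kappa^2)$, then
$$k\ge\tfrac18\sqrt\kappa\ln(1/\epsilon)-1 .$$
For a sufficiently small absolute $c_0$, this implies both $k\ge4+\ln\kappa$ and $k-1\ge\frac1{16}\sqrt\kappa\ln(1/\epsilon)$. Theorem 1 now gives the claim, because $\Delta-1\ge\Delta/2$ and $\kappa-1\ge\kappa/2$. ∎

### 5.7 Proof of Proposition 2

Take $d=1$ and $f_i(x)=\frac h2(x-a_i)^2$ with $h\in[\mu,L]$. Writing $\mathbf a=(a_i)$, we have $R\le\kappa\|\mathbf a\|_\infty$. The local increment is $-\phi(h)(x-a_i)$, where $\phi$ is a polynomial of degree exactly $K$. Thus $\phi([\mu,L])$ is an interval $I\subseteq[-M,M]$ of some length $2\delta>0$. With $u=\phi(h)$, the vector of final models is $\mathbf a-\mathbf B(u)\mathbf a$, where
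$$\mathbf B(u):=(\mathbf I-u\gamma_{T-1}\mathbf W_{T-1})\cdots(\mathbf I-u\gamma_0\mathbf W_0).$$

Assume $\kappa\epsilon\le1/2$. The subspace $\mathbf 1^\perp$ is invariant under every $\mathbf W_t$. For $\mathbf a\perp\mathbf 1$ we have $x^*=0$, so $\|(\mathbf I-\mathbf B(u))\mathbf a\|_\infty\le\kappa\epsilon\|\mathbf a\|_\infty$. All eigenvalues of $\mathbf B(u)$ on $\mathbf 1^\perp$ therefore lie within $\kappa\epsilon$ of 1.

Let $\lambda_{t,j}$ be the eigenvalues of $\mathbf W_t$ on $\mathbf 1^\perp$, which are real. The function
$$F(u):=\ln\big|\det\mathbf B(u)|_{\mathbf 1^\perp}\big|=\sum_{t,j}\ln|1-u\gamma_t\lambda_{t,j}|$$
is smooth on $I$ and satisfies $|F|\le2m\kappa\epsilon$ there. Taking a second difference with step $\delta$, we find $u\in I$ with
$$\sum_{t,j}\frac{(\gamma_t\lambda_{t,j})^2}{(1-u\gamma_t\lambda_{t,j})^2}=-F''(u)\le\frac{8m\kappa\epsilon}{\delta^2}.$$
Each $\mathbf W_t$ has a zero entry, so $\max_j|\lambda_{t,j}|=\|\mathbf W_t-\mathbf 1\mathbf 1^\top/m\|_{\rm op}\ge1/m$. With $\beta_t:=|\gamma_t|/(m+M|\gamma_t|)$, it follows that
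$$\sum_t\beta_t^2\le8m\kappa\epsilon/\delta^2.\tag{15}$$

The instance $\mathbf a=\mathbf 1$ requires $|\prod_t(1-u\gamma_t)|\le1/2$, and hence $\sum_t|\gamma_t|\ge1/(2M)$. The map $\gamma\mapsto\gamma/(m+M\gamma)$ is increasing and subadditive on $[0,\infty)$, so
$$\sum_t\beta_t\ge\frac1{M(2m+1)} .$$
Together with (15), Cauchy–Schwarz gives $T\ge c/\epsilon$. If every $\gamma_t=1$, then (15) alone bounds $\epsilon$ away from zero. ∎

### 5.8 Proof of Proposition 3

If $R=0$, every schedule stays at $\mathbf x^*=\mathbf 0$. Otherwise, replacing $f_i(\mathbf x)$ by $f_i(R\mathbf x)/R^2$ only rescales the iterates of (6), so we may assume $R=1$. Below, "uniformly" refers to all such instances in all dimensions.

Stack the models into $\mathbf X$ and the gradients into $\nabla\mathbf F(\mathbf X)$. Call a *program* any finite composition of steps $\mathbf X\mapsto\mathbf X-\mathbf A\nabla\mathbf F(\mathbf X)$ and finite-time flows of $\dot{\mathbf X}=-\mathbf A\nabla\mathbf F(\mathbf X)$, with matrices supported on $\mathcal G$.

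For any fixed matrix $\mathbf A$, supported on $\mathcal G$ or not, these maps are uniformly Lipschitz and uniformly bounded at $\mathbf 0$. Uniform approximation on bounded sets therefore passes to their finite compositions. Euler's method approximates each flow in this sense by steps of the form (6). It thus suffices to find a program with error at most $\epsilon/2$.

Fix $\eta>0$, distinct clients $j$ and $i$, and a simple path $j=i_0,i_1,\ldots,i_q=i$. Consider the following program.

1. For $r=1,\ldots,q-1$ in turn, freeze all other clients and run for time $\tau$ the flow
$$\dot{\mathbf x}(i_r)=\nabla f_{i_{r-1}}(\mathbf x(i_{r-1}))-\nabla f_{i_r}(\mathbf x(i_r)).$$
2. Subtract $\eta p_j\nabla f_{i_{q-1}}(\mathbf x(i_{q-1}))$ from $\mathbf x(i)$.
3. Run the flows of step 1 with opposite signs, in reverse order.

Each flow in step 1 is the gradient flow of a $\mu$-strongly convex function with $L$-Lipschitz gradient. It multiplies the norm of its right-hand side by at most $\kappa e^{-\mu\tau}$. As $\tau\to\infty$, the gradient used in step 2 therefore tends to $\nabla f_j(\mathbf x(j))$, uniformly on bounded sets. None of the flows involves $\mathbf x(i)$, so step 3 restores the intermediate clients exactly. Hence programs approximate, uniformly on bounded sets, the map
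$$\mathbf x(i)\leftarrow\mathbf x(i)-\eta p_j\nabla f_j(\mathbf x(j))$$
that leaves all other models unchanged.

Apply this map for every $i\ne j$, and then let $j$ take its own step of size $\eta p_j$. If all models were equal to $\mathbf x$, they are now all equal to $\mathbf x-\eta p_j\nabla f_j(\mathbf x)$. One pass over $j=1,\ldots,m$ sends a common model $\mathbf x$ to
$$\mathbf x^+=\mathbf x-\eta\nabla f(\mathbf x)+\mathcal O\big(\eta^2(1+\|\mathbf x\|)\big),$$
with a uniform constant. Since $\|\mathbf x^*\|\le1$, for small $\eta$ we obtain
$$\|\mathbf x^+-\mathbf x^*\|\le(1-\eta\mu/2)\|\mathbf x-\mathbf x^*\|+\mathcal O(\eta^2).$$
Repeated passes thus reach error $\mathcal O(\eta)$. Choose $\eta$ and the number of passes to make this error at most $\epsilon/4$. Then choose $\tau$ large enough that the program has error at most $\epsilon/2$. Finally, choose the Euler step small enough that (6) has error at most $\epsilon$. ∎

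## 6 Concluding Remarks

Exchanging increments in place of models changes what a network can compute. Information crosses a client only through the curvature of its loss. A flat client blocks it, and in the worst case a client with condition number $\kappa$ delays it by order $\sqrt\kappa$ gradient steps. This gives the optimal round complexity $\Theta(D\sqrt\kappa(1+\sqrt\kappa/K)\ln(1/\epsilon))$.

The lower bound of Theorem 1 concerns linear-span methods, and it does not cover nonlinear encodings of messages. The upper bound assumes exact gradients and a known spanning tree. We do not know whether the memoryless recursion (6) can attain the optimal rate, or any linear rate.

## References

[1] T. Sun, D. Li, and B. Wang, "Decentralized federated averaging," arXiv:2104.11375, 2021.

[2] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

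[3] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *ICML*, 2017.

[4] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

[5] D. Kovalev, A. Salim, and P. Richtárik, "Optimal and practical algorithms for smooth and strongly convex decentralized optimization," *NeurIPS*, 2020.

[6] D. Yarmoshik and M. Klimenko, "A communication complexity lower bound for nonuniformly convex consensus optimization," arXiv:2606.12675, 2026.

[7] M. Even, L. Massoulié, and K. Scaman, "Sample optimality and all-for-all strategies in personalized federated and collaborative learning," arXiv:2201.13097, 2022.

[8] H. Tang, S. Gan, C. Zhang, T. Zhang, and J. Liu, "Communication compression for decentralized training," *NeurIPS*, 2018.

[9] A. Koloskova, S. U. Stich, and M. Jaggi, "Decentralized stochastic optimization and gossip algorithms with compressed communication," *ICML*, 2019.

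[10] G. G. Lorentz, "Approximation by incomplete polynomials (problems and results)," in *Padé and Rational Approximation*, Academic Press, 1977.

[11] A. Vasin and A. Gasnikov, "Applying potential theory to lower bounds for gradient methods with a relative error oracle," arXiv:2611.38643, 2026.

[12] D. Kim and J. A. Fessler, "Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions," *J. Optim. Theory Appl.*, vol. 188, 2021; arXiv:1803.06600.

[13] P. Richtárik, I. Sokolov, and I. Fatkhullin, "EF21: A new, simpler, theoretically better, and practically faster error feedback," *NeurIPS*, 2021.

[14] Y. He, X. Huang, Y. Chen, W. Yin, and K. Yuan, "Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression," arXiv:2305.07612, 2023.

[15] Y. Gao, A. Rodomanov, J. Rack, and S. U. Stich, "Accelerated distributed optimization with compression and error feedback," arXiv:2503.08427, 2025.

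[16] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[17] C. H. Bennett, "Logical reversibility of computation," *IBM J. Res. Dev.*, vol. 17, 1973.

[18] S. Michalowsky, B. Gharesifard, and C. Ebenbauer, "A Lie bracket approximation approach to distributed optimization over directed graphs," *Automatica*, vol. 112, 2020.
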